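# How smooth must a manifold be for its graph Laplacian to converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graph Laplacian of a random sample from a smooth submanifold of Euclidean space converges to the Laplace–Beltrami operator. Both operators make sense as soon as the manifold has continuous tangent planes, but the known proofs of convergence use its curvature. We determine how much smoothness is really needed.

In every codimension the convergence holds uniformly if tangent planes at distance $r$ differ by $o(r^{1/2})$. Among hypersurfaces with a Hölder continuous normal, this condition is also necessary. More generally, for $0<\beta<1$, the bias on such a hypersurface at bandwidth $t$ is $O(t^{\beta-1/2})$ for every eigenfunction if and only if the hypersurface is of class $C^{1,\beta}$.

*Keywords:* Laplace–Beltrami operator; Graph Laplacian; Rough submanifolds; Inverse theorem

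## 1. Introduction

Laplacian-based learning methods replace an unknown manifold by a graph, whose weights are computed from ambient distances between data points. Belkin and Niyogi [2] justified this replacement by proving that, on a smooth compact submanifold, the Laplacian of the graph converges to that of the manifold. They point out that the proof succeeds because some terms are absent from the relevant expansions. In particular, squared chordal and geodesic distances differ only at fourth order [2, Lemma 4.3].

For a curve, that fourth order estimate is equivalent to a bound on the curvature. Yet curvature appears neither in the algorithm nor in its limit. One may therefore ask on which manifolds the convergence theorem is true.

In this paper we show that the threshold lies at one and a half derivatives. Above it the theorem holds, even if the manifold has curvature at no point. For hypersurfaces we prove a converse, which applies to each individual hypersurface: convergence of the graph Laplacian forces this much smoothness. The rate of convergence, or of divergence, then determines the Hölder exponent of the normal.

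### 1.1. Prior work

Pointwise and uniform convergence on smooth manifolds, with rates and for general densities, was established in [2,4,12,13,18]. The closest work on weakening the geometric hypothesis is that of Xu and Singer [19]. They allow general metrics on a smooth manifold, and take the fourth order estimate of [2] as a sufficient condition. Boundaries, edges and corners of otherwise smooth manifolds are treated in [3,15].

The spectral error bounds of [10] depend on curvature and reach. Divol [9] controls the sampling error of the spectrum without smoothness, but does not study the bias on rough spaces. In sub-Riemannian geometry, a first moment obstruction to pointwise convergence of mean value Laplacians is identified in [1]. We know of no earlier pointwise convergence theorem for general $C^{1,\beta}$ submanifolds with $\beta<1$, and of no inverse theorem of the kind proved here.

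Several of our tools come from geometric analysis. The fact that a graph differs from its tangent plane by terms quadratic in the tilt underlies the regularity theory of De Giorgi and Allard (see [16]). A related quadratic gain is used for $C^{1,\alpha}$ isometric embeddings in [5]. De Lellis and Inauen [8] show that the exponent $1/2$ is critical for the agreement of the intrinsic and extrinsic connections of such embeddings.

Our converse is similar in spirit to the theorem of David, Kenig and Toro [6], who deduce Hölder regularity of a hypersurface from the masses of small balls. Its proof follows the scaling method of Simon [17]. The new ingredient is a Liouville theorem for the quadratic part of the bias (Proposition 4.4).

## 2. Basic objects

Throughout, $\mathcal M\subset\mathbb R^N$ is a compact $k$-dimensional submanifold without boundary, of class $C^{1,\alpha}$ for some $\alpha\in(0,1)$. The exponent $\alpha$ may be arbitrarily small. We do not consider manifolds that are merely $C^1$.

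Let $\mu$ be the volume measure and let $\Pi_x$ be the orthogonal projection onto $T_x\mathcal M$. The manifold is of class $C^{1,\beta}$ when $\|\Pi_x-\Pi_y\|=O(|x-y|^\beta)$ in operator norm. We say that it is of class $c^{1,\beta}$ when
$$\|\Pi_x-\Pi_y\|=o(|x-y|^\beta)\quad\text{uniformly as } |x-y|\to0 .$$

**Laplace–Beltrami operator.** For $f\in H^1(\mathcal M)$ we write $\Delta_{\mathcal M}f=h$ if
$$\int_{\mathcal M}\langle\nabla f,\nabla\zeta\rangle\,d\mu=\int_{\mathcal M}h\,\zeta\,d\mu\qquad\text{for all }\zeta\in C^1(\mathcal M).\tag{1}$$
This defines a nonnegative operator with discrete spectrum.

**Test functions.** The class $C^\infty(\mathcal M)$ is not available on a rough manifold. Its natural replacement is the space $\mathcal D$ of all $f$ for which $\Delta_{\mathcal M}f$ is continuous. By Lemma 8.1, $\mathcal D$ lies in $C^1(\mathcal M)$ and contains the eigenfunctions. On a smooth manifold it contains $C^2(\mathcal M)$.

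**Point cloud Laplacian.** Put $G_t(z)=(4\pi t)^{-k/2}e^{-|z|^2/4t}$, for $z$ in either $\mathbb R^k$ or $\mathbb R^N$. We use the operators of [2], with the scaling factor included:
$$\mathbf L_n^tf(p)=\frac1{nt}\sum_{i=1}^nG_t(p-x_i)\big(f(p)-f(x_i)\big),$$
$$\mathbf L^tf(p)=\frac1t\int_{\mathcal M}G_t(p-y)\big(f(p)-f(y)\big)\,d\mu(y).$$
We call $\mathbf L^tf-\Delta_{\mathcal M}f$ the *bias*.

## 3. Main result

**Theorem 3.1.** *Let $x_1,x_2,\dots$ be independent and uniformly distributed on $\mathcal M$, and let $t_n=n^{-\gamma}$ with $0<\gamma<\frac2{k+2}$. Consider the following statements.*

(a) *$\mathcal M$ is of class $c^{1,1/2}$.*

(b) *For every $f\in\mathcal D$, almost surely*
$$\lim_{n\to\infty}\ \sup_{p\in\mathcal M}\Big|\mathbf L_n^{t_n}f(p)-\frac{1}{\operatorname{vol}(\mathcal M)}\Delta_{\mathcal M}f(p)\Big|=0 .$$

(c) *The same limit holds in probability for every eigenfunction $f$ of $\Delta_{\mathcal M}$.*

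(d) *For every $p\in\mathcal M$ there are $f_1,\dots,f_k\in C^1(\mathcal M)$, with linearly independent gradients at $p$, such that each $\mathbf L_n^{t_n}f_i$ converges uniformly in probability to some function.*

*In every codimension,* (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). *If $N=k+1$, all four statements are equivalent.*

The implication (a)$\Rightarrow$(b) contains Theorem 3.1 of [2]. Statement (d) shows that the obstruction on a rough hypersurface does not depend on our choice of test functions or of a limiting operator.

We derive the theorem from a local two-sided estimate. For $0<\beta<1$ define, with values in $[0,\infty]$,
$$\operatorname{Osc}_\beta(p)=\limsup_{x,y\to p,\ x\ne y}\frac{\|\Pi_x-\Pi_y\|}{|x-y|^\beta},\qquad
\operatorname{Err}_\beta(f,p)=\limsup_{(q,t)\to(p,0)}\frac{|\mathbf L^tf(q)-\Delta_{\mathcal M}f(q)|}{t^{\beta-1/2}} .$$
Call $f$ *admissible* if $f\in\mathcal D$ and, in case $\beta>1/2$, the function $\Delta_{\mathcal M}f$ is Lipschitz. Eigenfunctions are admissible for every $\beta$.

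**Theorem 3.2.** *Let $0<\beta<1$. There is a constant $C=C(k,\beta)$ with the following properties.*

(i) *In every codimension, if $f$ is admissible and $\operatorname{Osc}_\beta(p)<\infty$, then*
$$\operatorname{Err}_\beta(f,p)\le C\,|\nabla f(p)|\operatorname{Osc}_\beta(p)^2 .$$

(ii) *If $N=k+1$ and $f_1,\dots,f_k$ are admissible, with orthonormal gradients at $p$, then*
$$\operatorname{Osc}_\beta(p)^2\le C\max_i\operatorname{Err}_\beta(f_i,p).$$

*In particular, a hypersurface is of class $C^{1,\beta}$ if and only if $\|\mathbf L^tf-\Delta_{\mathcal M}f\|_\infty=O(t^{\beta-1/2})$ for every eigenfunction $f$. The same holds with $c^{1,\beta}$ and $o(t^{\beta-1/2})$.*

For example, on a $C^{1,\beta}$ manifold with $1/2<\beta<1$, take $\gamma=2/(k+4\beta)$. Part (i) and Lemma 8.2 then give an almost sure uniform error $O\big(n^{-(2\beta-1)/(k+4\beta)}\sqrt{\log n}\big)$ for admissible $f$.

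The same number of derivatives is critical for convergence almost everywhere.

**Theorem 3.3.** (i) *Suppose that $\Pi$ belongs to the Sobolev space $H^{1/2}$, that is,*
$$\iint\frac{\|\Pi_x-\Pi_y\|^2}{|x-y|^{k+1}}\,d\mu(x)\,d\mu(y)<\infty .$$
*Then at almost every $p$ we have $\mathbf L^tf(p)\to\Delta_{\mathcal M}f(p)$ for all $f\in\mathcal D$.*

(ii) *For every $k$ there is a $C^{1,1/2}$ hypersurface with a nonempty, intrinsically flat open subset $U$ such that, at almost every $p\in U$, the limit of $\mathbf L^tf(p)$ fails to exist for some eigenfunction $f$.*

This theorem is proved in Section 6. Section 5 extends Theorem 3.1 to nonuniform sampling, and Section 7 shows that the converse fails in codimension two.

### 3.1. The exponent $1/2$ and the heat equation

We first explain the exponent informally. On an arc of length $\sigma$, the squared chord equals $\sigma^2(1-V)$, where $V$ is the variance of the unit tangent along the arc. A $\beta$-Hölder tangent gives $V=O(\sigma^{2\beta})$. At distance $\sqrt t$ the Gaussian weights thus have relative error $t^\beta$. They multiply increments of $f$ of size $t^{1/2}$, and the result is divided by $t$. This suggests a bias of order $t^{\beta-1/2}$. The difficulty in the converse is to exclude cancellation among these errors.

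A proof cannot use exponential coordinates or second derivatives of $f$. We use instead the fact that in $\mathbb R^k$ the operator $\mathbf L^t$ is an exact average of the Laplacian. Write $\nabla^2=\sum_i\partial_i^2$ and $\mathbf H^t\varphi=G_t*\varphi$ on $\mathbb R^k$, and let
$$\Psi_t=\frac1t\int_0^tG_s\,ds .$$
This is a probability density with Gaussian tails, and $\Psi_t(z)=t^{-k/2}\Psi_1(z/\sqrt t)$. It lies in $W^{1,1}$, because $|\nabla G_s|\le Cs^{-1/2}G_{2s}$. Integrating $\partial_sG_s=\nabla^2G_s$ over $(0,t)$ gives, for compactly supported Lipschitz $\varphi$,
$$\frac1t\int G_t(z)\big(\varphi(0)-\varphi(z)\big)\,dz=\int\nabla\Psi_t\cdot\nabla\varphi\,dz.\tag{2}$$
The right side can be compared directly with (1).

## 4. Proof of the main results

### 4.1. Graph coordinates

Given $p\in\mathcal M$, take orthonormal coordinates $(z,w)\in\mathbb R^k\times\mathbb R^{N-k}$ with origin $p$ and tangent plane $w=0$. There is an $r_0>0$, independent of $p$, such that the part of $\mathcal M$ in $\{|z|,|w|<4r_0\}$ is parametrized by
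$$\Phi_p(z)=(z,u_p(z)),\qquad u_p(0)=0,\quad Du_p(0)=0,\quad |Du_p|\le\tfrac12 .$$
We are free to decrease $r_0$. We put $B=\{|z|<r_0\}$, often omit the subscript $p$, and identify $f$ with $f\circ\Phi$.

The map $\Phi$ expands distances by a factor between $1$ and $2$. With $C=C(k)$,
$$C^{-1}|Du(z)-Du(z')|\le\|\Pi_{\Phi(z)}-\Pi_{\Phi(z')}\|\le C|Du(z)-Du(z')|.\tag{3}$$
The metric is $g=I+Du^TDu$. Setting $J=\sqrt{\det g}$ and $A=Jg^{-1}$, the equation $\Delta_{\mathcal M}f=h$ becomes
$$-\operatorname{div}(A\nabla f)=Jh\tag{4}$$
in the weak sense. The coefficients contain no term linear in $Du$:
$$|A-I|+|J-1|\le C|Du|^2.\tag{5}$$

For $f,\zeta\in C^1(\mathcal M)$ we also have, uniformly in $p$ as $t\to0$,
$$\Gamma_t(f,\zeta)(p):=\frac1t\int_{\mathcal M} G_t(p-y)\big(f(y)-f(p)\big)\big(\zeta(y)-\zeta(p)\big)\,d\mu(y)\ \longrightarrow\ 2\langle\nabla f,\nabla\zeta\rangle(p).\tag{6}$$
To see this, pass to graph coordinates, rescale $z$ by $\sqrt t$, and use the uniform continuity of $Du$, $\nabla f$ and $\nabla\zeta$.

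### 4.2. Main proof

Theorem 3.2 is proved in four steps.

**Step 1.** An exact formula for the bias (Section 4.3). Its main terms are quadratic in $Du$, which gives part (i).

**Step 2.** Rescaling (Section 4.4). When a hypersurface is magnified and its height is normalized, the bias tends to an explicit quadratic expression $b_\tau[v]$ in the limiting height function $v$.

**Step 3.** Analysis in $\mathbb R^k$ (Section 4.5). If $b_\tau[v]$ vanishes for all $\tau$ and $\nabla v$ grows at most like $|z|^\beta$, then $v$ is affine.

**Step 4.** The inverse estimate (Section 4.6). A hypersurface that is rougher than its bias allows would produce a nonaffine $v$, contradicting Step 3.

Granting Theorem 3.2, we obtain the main theorem.

**Proof of Theorem 3.1.** By Lemma 8.2, for $f\in C^1(\mathcal M)$ the sequence $\mathbf L^{t_n}_nf$ converges uniformly, almost surely or in probability, exactly when $\mathbf L^tf$ converges uniformly as $t\to0$. The limits differ by the factor $\operatorname{vol}(\mathcal M)$.

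Under (a), Theorem 3.2(i) gives $\operatorname{Err}_{1/2}(f,p)=0$ for all $f\in\mathcal D$ and all $p$. Compactness gives (b). Clearly (b) implies (c), and (c) implies (d) by Lemma 8.1.

Now assume (d) and $N=k+1$. Fix $p$, and let $h_i$ be the uniform limit of $\mathbf L^tf_i$. Symmetry of the kernel gives
$$\int\zeta\,\mathbf L^tf_i\,d\mu=\frac12\int\Gamma_t(f_i,\zeta)\,d\mu .$$
By (6) and (1), it follows that $f_i\in\mathcal D$ and $\Delta_{\mathcal M}f_i=h_i$. Hence $\operatorname{Err}_{1/2}(f_i,p)=0$. After passing to linear combinations with orthonormal gradients at $p$, Theorem 3.2(ii) gives $\operatorname{Osc}_{1/2}(p)=0$. Since $p$ is arbitrary, compactness gives (a). □

### 4.3. A formula for the bias

The point of evaluation in the next lemma need not be the center of the chart.

**Lemma 4.1.** *Let $f\in\mathcal D$, $h=\Delta_{\mathcal M}f$, and $q=\Phi_p(x)$ with $|x|\le r_0$. Write $\delta u(z)=u(x+z)-u(x)$ and $\delta f(z)=f(x+z)-f(x)$. Then for some $c>0$, uniformly in $p$ and $x$,*
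$$\mathbf L^tf(q)-h(q)=I_1+I_2+I_3+O(e^{-c/t}),$$
*where*
$$I_1=\int_B\Psi_t\,\big(Jh-h(q)\big)\,dz,\qquad I_2=\int_B(I-A)\nabla\Psi_t\cdot\nabla f\,dz,$$
$$I_3=\frac1t\int_BG_t\,\big(1-Je^{-|\delta u|^2/4t}\big)\,\delta f\,dz .$$
*Here $G_t,\Psi_t$ are evaluated at $z$, and $A,J,h,\nabla f$ at $x+z$.*

**Proof.** Let $\approx$ denote equality up to $O(e^{-c/t})$. Points outside $\Phi(x+B)$ are at distance at least $r_0$ from $q$. Therefore
$$\mathbf L^tf(q)\approx-\frac1t\int_BG_t\,e^{-|\delta u|^2/4t}J\,\delta f=I_3-\frac1t\int_BG_t\,\delta f .$$
Choose $\eta\in C_c^\infty(B)$ equal to $1$ on $\frac12B$. The functions $G_t,\Psi_t,\nabla\Psi_t$ are exponentially small on $B\setminus\frac12B$. Applying (2) to $\eta\,\delta f$ gives
$$-\frac1t\int_BG_t\,\delta f\approx\int_B\nabla\Psi_t\cdot\nabla f\approx I_2+\int_BA\nabla f\cdot\nabla(\eta\Psi_t).$$
Since $A\nabla f$ and $Jh$ are bounded, (4) may be tested with the $W^{1,1}$ function $\eta\Psi_t$. The last integral is thus $\int_B\eta\Psi_tJh\approx h(q)+I_1$. □

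If $f$ is admissible, then $\int_B\Psi_t|h-h(q)|$ is $o(1)$ when $\beta\le1/2$ and $O(\sqrt t)$ when $\beta>1/2$. In both cases (5) gives, uniformly,
$$|I_1|\le C\|h\|_\infty\int_B\Psi_t(z)\,|Du(x+z)|^2dz+o(t^{\beta-1/2}).\tag{7}$$

We now take $x=0$ and measure the tilt of the tangent planes by
$$X_p(s)=\int_BG_s\,|Du_p|^2\,dz,\qquad m_p(t)=\sup_{0<s\le2t}s^{-\beta}X_p(s).$$

**Proposition 4.2.** *Let $f$ be admissible and let $\ell=\sup_{\Phi_p(B)}|\nabla f|$. If $m_p(t)<\infty$, then*
$$t^{1/2-\beta}\,|\mathbf L^tf(p)-\Delta_{\mathcal M}f(p)|\le C(k)\big(\ell+\sqrt t\,\|\Delta_{\mathcal M}f\|_\infty\big)\,m_p(t)+o(1),$$
*where the last term is uniform in $p$.*

**Proof.** The integral in (7) equals $\frac1t\int_0^tX_p(s)\,ds\le m_p(t)\,t^\beta$. By (5) and the bound on $\nabla G_s$,
$$|I_2|\le\frac{C\ell}t\int_0^ts^{-1/2}X_p(2s)\,ds\le C\ell\,m_p(t)\,t^{\beta-1/2}.$$
For $I_3$ we use the three inequalities
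$$|1-Je^{-|u|^2/4t}|\le C|Du|^2+\frac{|u|^2}{4t},\qquad \Big(|z|+\frac{|z|^3}t\Big)G_t\le C\sqrt t\,G_{2t},$$
$$\frac{|u(z)|^2}{|z|^2}\le\int_0^1|Du(\sigma z)|^2d\sigma .$$
They give
$$|I_3|\le\frac{C\ell}{\sqrt t}\Big(X_p(2t)+\int_0^1X_p(2\sigma^2t)\,d\sigma\Big)\le C\ell\,m_p(t)\,t^{\beta-1/2}.\qquad\square$$

**Proof of Theorem 3.2(i).** Fix $\varepsilon>0$. If $r_0$ is small and $q$ is near $p$, then (3) gives $|Du_q(z)|\le C(\operatorname{Osc}_\beta(p)+\varepsilon)|z|^\beta$ on $B$. Also $|\nabla f|\le|\nabla f(p)|+\varepsilon$ on $\Phi_q(B)$. Hence $m_q(t)\le C(\operatorname{Osc}_\beta(p)+\varepsilon)^2$. Apply Proposition 4.2 at $q$, take the upper limit, and let $\varepsilon\to0$. □

### 4.4. Rescaling

For the rest of Section 4 we assume $N=k+1$, so that $u$ is real valued. For $v\in C^1(\mathbb R^k)$ with polynomially bounded gradient, define
$$S[v]=\nabla v\otimes\nabla v-\tfrac12|\nabla v|^2I$$
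and the vector field
$$b_\tau[v](x)=\int S[v](x+z)\,\nabla\Psi_\tau(z)\,dz+\frac1\tau\int G_\tau(z)\Big(\frac{(v(x+z)-v(x))^2}{4\tau}-\frac{|\nabla v(x+z)|^2}2\Big)z\,dz.\tag{8}$$

**Lemma 4.3.** *Let $p_j\to p$, with convergent coordinate frames. Let $r_j,\varepsilon_j$ be positive, tend to $0$, and satisfy $r_j^\beta=O(\varepsilon_j)$. Put*
$$v_j(z)=\frac{u_{p_j}(r_jz)}{\varepsilon_jr_j},\qquad |z|<4r_0/r_j.\tag{9}$$
*Suppose that $|\nabla v_j(z)|\le K(1+|z|)$ with $K$ independent of $j$, and that $v_j\to v$ in $C^1_{\rm loc}(\mathbb R^k)$. Then for admissible $f$, all $\tau>0$ and all $x\in\mathbb R^k$,*
$$\lim_{j\to\infty}\frac{r_j}{\varepsilon_j^2}\big(\mathbf L^{\tau r_j^2}f-\Delta_{\mathcal M}f\big)\big(\Phi_{p_j}(r_jx)\big)=\nabla f(p)\cdot b_\tau[v](x).$$

**Proof.** Apply Lemma 4.1 at $r_jx$ with $t=\tau r_j^2$, and replace the integration variable by $r_jz$. For a hypersurface,
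$$J=\sqrt{1+|\nabla u|^2},\qquad A=JI-J^{-1}\nabla u\otimes\nabla u .$$
Since $\nabla u(r_j\,\cdot)=\varepsilon_j\nabla v_j$, for each fixed $z$ we have
$$\frac{I-A}{\varepsilon_j^{2}}\to S[v](x+z),\qquad
\frac{1-Je^{-|\delta u|^2/4t}}{\varepsilon_j^{2}}\to\frac{(v(x+z)-v(x))^2}{4\tau}-\frac{|\nabla v(x+z)|^2}2 .$$
By (5) and the growth hypothesis, both quotients are bounded by a fixed polynomial in $|z|$. Since $f\in C^1$, we also have $\nabla f\to\nabla f(p)$ and $\delta f/r_j\to\nabla f(p)\cdot z$, with bounds $C$ and $C|z|$. Dominated convergence shows that $r_j\varepsilon_j^{-2}(I_2+I_3)$ has the stated limit.

By (7), the remaining terms are $O(\varepsilon_j^2)+o(r_j^{2\beta-1})$. They tend to zero after multiplication by $r_j\varepsilon_j^{-2}$. □

### 4.5. Analysis in $\mathbb R^k$

The identity $\int G_\tau(z)\varphi(x+z)\,z\,dz=2\tau\nabla\mathbf H^\tau\varphi(x)$ turns (8) into
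$$\tau\,b_\tau[v]=-\operatorname{div}\int_0^\tau\mathbf H^sS[v]\,ds+\tfrac12\nabla\mathbf H^\tau(v^2)-v\,\nabla\mathbf H^\tau v-\tau\,\nabla\mathbf H^\tau|\nabla v|^2.\tag{10}$$

**Proposition 4.4.** *Let $v\in C^1(\mathbb R^k)$ be real valued, with $|\nabla v(x)|\le K(1+|x|)^\beta$ for some $0<\beta<1$. If $b_\tau[v]\equiv0$ for every $\tau>0$, then $v$ is affine.*

**Proof.** *Reduction to a local equation.* Apply $\partial_\tau-\nabla^2$ to (10), in the sense of distributions in $x$. This operator annihilates $\mathbf H^\tau\varphi$ and sends $\int_0^\tau\mathbf H^s\varphi\,ds$ to $\varphi$. Thus for every $\tau>0$,
$$\operatorname{div}S[v]=(\nabla^2v)\,\nabla\mathbf H^\tau v+2\,(D^2\mathbf H^\tau v)\nabla v-\nabla\mathbf H^\tau|\nabla v|^2,\tag{11}$$
where $D^2$ denotes the Hessian. On any fixed ball, as $\tau\to\infty$, the growth hypothesis gives
$$D^2\mathbf H^\tau v=O(\tau^{(\beta-1)/2}),\qquad D^2\mathbf H^\tau|\nabla v|^2=O(\tau^{\beta-1}).$$
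So the middle term of (11) tends to zero. Moreover, each of the fields $\nabla\mathbf H^\tau v$ and $\nabla\mathbf H^\tau|\nabla v|^2$ differs from its value at the origin by a field tending to zero in $C^1_{\rm loc}$.

The distribution $\nabla^2v$ has order at most one. It follows that $\operatorname{div}S[v]$ is a limit of distributions $(\nabla^2v)\,a'+a$ with constant vectors $a,a'\in\mathbb R^k$. These form a finite dimensional space, which is closed. Hence $\operatorname{div}S[v]$ is itself of this form.

Expanding the definition of $S$ gives
$$\operatorname{div}S[v-a'\cdot x]=\operatorname{div}S[v]-(\nabla^2v)\,a' .$$
After subtracting a linear function from $v$, we may therefore assume that
$$\operatorname{div}S[v]=a\tag{12}$$
for a constant vector $a$.

*Regularity away from critical points.* Let $\Omega=\{\nabla v\ne0\}$. Fix $x_0\in\Omega$ and put $\xi_0=\nabla v(x_0)$. The scalar product of (12) with $\xi_0$ reads
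$$\operatorname{div}F(\nabla v)=a\cdot\xi_0,\qquad F(\xi)=(\xi_0\cdot\xi)\,\xi-\tfrac12|\xi|^2\xi_0 .$$
We have $\eta\cdot DF(\xi)\eta=(\xi_0\cdot\xi)|\eta|^2$, so this equation is uniformly elliptic near $x_0$.

On a small ball about $x_0$, each difference quotient $w$ of $v$ with small step solves $\operatorname{div}(\bar A\nabla w)=0$. Here $\bar A$ is an average of values of $DF$ near $\xi_0$, and is bounded and elliptic uniformly in the step. The quotients are uniformly bounded, so Caccioppoli's inequality bounds their gradients locally in $L^2$. Thus $v\in H^2_{\rm loc}(\Omega)$, and (12) becomes
$$(\nabla^2v)\,\nabla v=a\qquad\text{almost everywhere in }\Omega .\tag{13}$$

*The case $a\neq0$.* By (13) and continuity, $\nabla v$ is a multiple of $a$ at every point of $\mathbb R^k$. After a rotation, $a=|a|e_1$ and $v=\varphi(x_1)$. The first component of (12) says that $(\frac12\varphi'^2)'=|a|$ on the whole line. This is impossible, since $\varphi'^2\ge0$.

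*The case $a=0$.* Now $v$ is harmonic in $\Omega$. It is then harmonic everywhere, by a Radó type theorem of Král [14]; we include the short argument. The positive and negative parts of $\partial_iv$ are continuous, and harmonic wherever they are positive. They are therefore subharmonic, and being locally bounded they belong to $H^1_{\rm loc}$. So $v\in H^2_{\rm loc}(\mathbb R^k)$, and $D^2v=0$ almost everywhere on $\{\nabla v=0\}$. Hence $\nabla^2v=0$ in $\mathbb R^k$.

Finally, $\nabla v$ is harmonic and grows sublinearly, so it is constant. □

### 4.6. The inverse estimate

**Proof of Theorem 3.2(ii).** Put $E=\max_i\operatorname{Err}_\beta(f_i,p)$. We may assume that $E<\infty$ and, after decreasing $\alpha$, that $\alpha<\beta$.

*Finiteness of $\operatorname{Osc}_\beta(p)$.* Choose $0<\rho<\min(r_0,\frac12)$ and $K$ so that, on $U=\{x\in\mathcal M:|x-p|\le\rho\}$, the gradients of the $f_i$ are independent and
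$$|\mathbf L^tf_i-\Delta_{\mathcal M}f_i|\le Kt^{\beta-1/2}\qquad(0<t<\rho).\tag{14}$$
Let $d(x)=\rho-|x-p|$. For $\delta>0$ put
$$\omega_\delta(r)=\max(r^\beta,\delta r^\alpha),\qquad
Q_\delta=\sup_{x\neq y\in U}\ \min\big(d(x),d(y)\big)\frac{\|\Pi_x-\Pi_y\|}{\omega_\delta(|x-y|)} .$$
Each $Q_\delta$ is finite, because $\mathcal M$ is $C^{1,\alpha}$. If $Q_\delta$ stays bounded as $\delta\to0$, then $\operatorname{Osc}_\beta(p)<\infty$.

Suppose instead that $Q_{\delta_j}\to\infty$. Choose pairs $p_j,p_j'$ attaining at least half the supremum, and set
$$r_j=|p_j-p_j'|,\qquad\varepsilon_j=\|\Pi_{p_j}-\Pi_{p_j'}\|,\qquad d_j=\min\big(d(p_j),d(p_j')\big).$$
Then
$$d_j\varepsilon_j\ge\tfrac12Q_{\delta_j}\,\omega_{\delta_j}(r_j),\qquad\text{so that}\qquad \frac{r_j^\beta}{d_j\varepsilon_j}\to0.\tag{15}$$
Since $d_j,\varepsilon_j\le1$, the quantities $r_j$, $r_j/d_j$ and $r_j^\beta/\varepsilon_j$ all tend to zero. So does $\varepsilon_j$, by uniform continuity of $\Pi$.

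Let $x,y\in\mathcal M$ lie within $d_j/2$ of $p_j$, and write $|x-y|=\lambda r_j$. The definition of $Q_{\delta_j}$ and (15) give
$$\|\Pi_x-\Pi_y\|\le\frac{2Q_{\delta_j}}{d_j}\,\omega_{\delta_j}(\lambda r_j)\le4\varepsilon_j\max(\lambda^\alpha,\lambda^\beta).$$
By (3), the functions $v_j$ defined in (9) satisfy
$$|\nabla v_j(z)-\nabla v_j(z')|\le C\max\big(|z-z'|^\alpha,|z-z'|^\beta\big)\qquad\text{for }|z|,|z'|\le \frac{d_j}{4r_j} .$$
On the rest of their domain, for large $j$, (15) gives $|\nabla v_j(z)|\le1/\varepsilon_j\le d_j/r_j\le4|z|$. Also $v_j(0)=0$ and $\nabla v_j(0)=0$.

Pass to a subsequence along which $p_j\to p_*\in U$, the frames converge, and $v_j\to v$ in $C^1_{\rm loc}$. Then $|\nabla v(z)|\le C(1+|z|)^\beta$. We have $p_j'=\Phi_{p_j}(r_jz_j)$ with $|z_j|\le1$, and $|\nabla v_j(z_j)|\ge1/C$ by (3). As $\nabla v(0)=0$, the function $v$ is not affine.

For fixed $x$, the point $\Phi_{p_j}(r_jx)$ eventually lies in $U$, since $r_j/d_j\to0$. Lemma 4.3 and (14) yield
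$$|\nabla f_i(p_*)\cdot b_\tau[v](x)|\le K\tau^{\beta-1/2}\lim_{j\to\infty}\frac{r_j^{2\beta}}{\varepsilon_j^2}=0 .$$
The gradients are independent, so $b_\tau[v]\equiv0$ for every $\tau$. This contradicts Proposition 4.4.

*The quantitative bound.* We now know that $\Theta=\operatorname{Osc}_\beta(p)$ is finite, and may assume that it is positive. Choose $p_j,p_j'\to p$ such that $\varepsilon_j/r_j^\beta\to\Theta$, with $r_j,\varepsilon_j$ defined as above. Decrease $r_0$ so that $\|\Pi_x-\Pi_y\|\le2\Theta|x-y|^\beta$ in the charts at $p_j$, for large $j$.

By (3), a subsequence of the $v_j$ converges to an element $v$ of
$$\mathcal K=\Big\{v:\ v(0)=0,\ \ \nabla v(0)=0,\ \ [\nabla v]_{C^\beta(\mathbb R^k)}\le C_0,\ \ \max_{|z|\le1}|\nabla v(z)|\ge 1/C_0\Big\},$$
where $C_0=C_0(k)$. We may again assume that the frames converge. Since the $\nabla f_i(p)$ are orthonormal, Lemma 4.3 gives
$$\mathcal N(v):=\sup_{\tau>0,\ x\in\mathbb R^k}\tau^{1/2-\beta}\,|b_\tau[v](x)|\le\frac{\sqrt k\,E}{\Theta^2}.$$

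The set $\mathcal K$ is compact in $C^1_{\rm loc}$. Each map $v\mapsto b_\tau[v](x)$ is continuous on it, by dominated convergence, so $\mathcal N$ is lower semicontinuous. By Proposition 4.4, $\mathcal N$ does not vanish on $\mathcal K$. It therefore has a positive lower bound depending only on $k$ and $\beta$. This proves (ii). □

The final assertion of Theorem 3.2 follows from (i), (ii), Lemma 8.1 and the compactness of $\mathcal M$.

## 5. Arbitrary probability distribution

A continuously differentiable sampling density does not move the threshold.

**Theorem 5.1.** *Let the points be drawn from a positive density $P\in C^1(\mathcal M)$. Then Theorem 3.1 holds with the limit in* (b) *and* (c) *replaced by*
$$P\,\Delta_{\mathcal M}f-2\langle\nabla P,\nabla f\rangle .$$

**Proof.** Writing $P(y)=P(p)+(P(y)-P(p))$, we obtain
$$\mathbb E\,\mathbf L^t_nf=P\,\mathbf L^tf-\Gamma_t(f,P).$$
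By (6), $\Gamma_t(f,P)\to2\langle\nabla P,\nabla f\rangle$ uniformly for every $f\in C^1(\mathcal M)$. Since $P$ is bounded below, Lemma 8.2 again reduces each statement to the uniform convergence of $\mathbf L^tf$. The proof in Section 4.2 now applies. □

## 6. Convergence at individual points

**Proof of Theorem 3.3(i).** By Fubini's theorem and (3), for almost every $p$,
$$\int_B|Du_p(z)|^2\,|z|^{-k-1}dz<\infty .$$
The function $s^{-1/2}G_s(z)$ is at most $C|z|^{-k-1}$, and tends to zero with $s$ for $z\ne0$. Dominated convergence gives $X_p(s)=o(\sqrt s)$. Now apply Proposition 4.2 with $\beta=1/2$. □

**Proof of Theorem 3.3(ii).** We need two calculations from (10). First, adding an affine function to $v$ does not change $b_\tau[v]$. This follows on expanding (10) with the identity $\mathbf H^\tau(x_iv)=x_i\mathbf H^\tau v+2\tau\,\partial_i\mathbf H^\tau v$.

Second, for $v=-\cos(\theta+x_1)$, the four terms of (10) at the origin equal $\sin(2\theta)\,e_1$ multiplied respectively by
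$$-\tfrac18(1-e^{-4\tau}),\qquad-\tfrac12e^{-4\tau},\qquad\tfrac12e^{-\tau},\qquad-\tau e^{-4\tau}.$$
Thus
$$b_1[v](0)=\kappa\sin(2\theta)\,e_1,\qquad\kappa=\tfrac12e^{-1}-\tfrac18-\tfrac{11}8e^{-4}>0.\tag{16}$$

Let $\lambda_j=2^{j^2}$ and
$$\vartheta(s)=\sum_{j\ge2}\lambda_j^{-1/2}\sin(\lambda_js).$$
Then $|\vartheta|<1/3$. Splitting the sum at $\lambda_j\approx|s-s'|^{-1}$ shows that $|\vartheta(s)-\vartheta(s')|\le C|s-s'|^{1/2}$.

Let $\mathcal C$ be the plane arc with arclength parameter $s\in(0,1)$ and tangent angle $\vartheta(s)$. The cylinder $U=\mathcal C\times(0,1)^{k-1}$ is intrinsically flat. It is a piece of the graph of a $C^{1,1/2}$ function, so it can be completed to a compact $C^{1,1/2}$ hypersurface.

By Weyl's equidistribution theorem, the sequence $\lambda_js$ is dense modulo $2\pi$ for almost every $s$. Let $p\in U$ have such a parameter, and take $r_0$ so small that the chart at $p$ lies in $U$. With $e_1$ tangent to $\mathcal C$, the function $u_p$ depends only on $z_1$, and
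$$\partial_1u_p=\tan\big(\vartheta(s+\sigma)-\vartheta(s)\big),$$
where the signed arclength $\sigma=\sigma(z_1)$ satisfies $\sigma/z_1\to1$ as $z_1\to0$.

In (9) take $p_j=p$, $r_j=\lambda_j^{-1}$ and $\varepsilon_j=\lambda_j^{-1/2}$. Then $|\nabla v_j(z)|\le C|z|^{1/2}$. On bounded sets, the terms of $\vartheta$ with index below $j$ contribute $O\big((\lambda_{j-1}/\lambda_j)^{1/2}\big)$ to $\partial_1v_j$. Those with index above $j$ contribute $O\big((\lambda_j/\lambda_{j+1})^{1/2}\big)$.

Along a subsequence with $\lambda_js\to\theta$ modulo $2\pi$, we therefore have $\partial_1v_j\to\sin(\theta+z_1)-\sin\theta$ locally uniformly. Lemma 4.3 with $\beta=1/2$ and (16) give, along that subsequence,
$$\mathbf L^{r_j^2}f(p)\to\Delta_{\mathcal M}f(p)+\kappa\sin(2\theta)\,\partial_1f(p).$$
Every $\theta$ occurs, so there is no limit unless $\partial_1f(p)=0$. By Lemma 8.1, some eigenfunction has $\partial_1f(p)\ne0$. □

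Below the threshold, divergence at individual points does not require a special construction.

**Corollary 6.1.** *Suppose that no nonempty open subset of a hypersurface is of class $C^{1,1/2}$. Then for a residual set of points $p$, there is an eigenfunction $f$ for which $\mathbf L^tf(p)$ is unbounded as $t\to0$.*

**Proof.** Cover $\mathcal M$ by finitely many open sets, on each of which some eigenfunctions $f_1,\dots,f_k$ have independent gradients. In such an open set, for each integer $m$, the set $\{\sup_{t\le1}\max_i|\mathbf L^tf_i|\le m\}$ is relatively closed. At an interior point, Theorem 3.2(ii) would give $\operatorname{Osc}_{1/2}<\infty$, contrary to the hypothesis. The union of these sets is thus meager. □

## 7. Higher codimension

A helix looks the same in both directions from each of its points, so the errors in the weights cancel. This prevents a converse in codimension two.

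**Proposition 7.1.** *For every $\beta>0$ there is a closed curve in $\mathbb R^3$ with Hölder continuous tangent which is not of class $C^{1,\beta}$, and for which statement* (b) *of Theorem 3.1 holds.*

**Proof.** Choose an integer $m\ge1$ with $1/(m+1)<\beta$. Put $w(s)=s^{m+2}e^{is^{-m}}$ for $s>0$ and $w(s)=0$ for $s\le0$. For small $|s|$ define a unit speed curve in $\mathbb R\times\mathbb C$ by
$$Y(s)=(\xi(s),w(s)),\qquad\xi'=\sqrt{1-|w'|^2},$$
and close it up smoothly away from $s=0$. For $s>0$ we have $|w'|^2=m^2s^2+(m+2)^2s^{2m+2}$. Hence $\xi\in C^2$ and $|\xi''(s)|\le C|s|$.

The bounds $|w'|\le Cs$ and $|w''|\le Cs^{-m}$ show that $w'$ is Hölder with exponent $1/(m+1)$. No larger exponent works, since $w'$ changes by an amount of order $s$ over an interval of length of order $s^{m+1}$.

Let $D_\pm=|Y(s\pm\sigma)-Y(s)|^2$. We claim that for small $|s|$ and small $\sigma>0$,
$$|D_+-D_-|\le C(|s|+\sigma)\,\sigma^3.\tag{17}$$
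For the contribution of $\xi$, factor the difference of squares and use the bound on $\xi''$. If $s\le2\sigma$, the contribution of $w$ is $O(\sigma^{2m+4})$.

If $s>2\sigma$, write $w=ae^{i\phi}$ with $a=s^{m+2}$ and $\phi=s^{-m}$, and let the subscripts $\pm$ denote values at $s\pm\sigma$. Then
$$|w_\pm-w|^2=(a_\pm-a)^2+2aa_\pm\big(1-\cos(\phi_\pm-\phi)\big).$$
Since $|\cos x-\cos y|\le\frac12|x^2-y^2|$, the two expressions differ by at most
$$C\big(|a'a''|+|aa'|\,\phi'^2+a^2|\phi'\phi''|\big)\sigma^3\le Cs\,\sigma^3 .$$
This proves (17).

On a curve, $\mathcal D$ consists of the $C^2$ functions of arclength, and $\Delta_{\mathcal M}f=-f''$. Also $D_\pm/\sigma^2\to1$ uniformly as $\sigma\to0$. For a small fixed $\sigma_0$, Taylor's formula therefore gives, uniformly in $s$,
$$\mathbf L^tf(s)+f''(s)=-\frac{f'(s)}{t\sqrt{4\pi t}}\int_0^{\sigma_0}\big(e^{-D_+/4t}-e^{-D_-/4t}\big)\,\sigma\,d\sigma+o(1).$$
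By (17) and $D_\pm\ge\sigma^2/2$, the first term on the right is $O(|s|+\sqrt t)$ near $s=0$. Thus $\operatorname{Err}_{1/2}(f,Y(0))=0$. At all other points the curve is smooth and Theorem 3.2(i) applies. So $\mathbf L^tf\to\Delta_{\mathcal M}f$ uniformly, and Lemma 8.2 gives (b). □

## 8. Auxiliary results

### 8.1. Eigenfunctions provide coordinates

We use two standard facts.

First, consider uniformly elliptic equations $\operatorname{div}(A\nabla f)=h+\operatorname{div}F$ with $A,F\in C^\alpha$ and $h\in L^\infty$. Their weak solutions are locally $C^{1,\alpha}$ and satisfy the Schauder estimates. The estimates hold up to the boundary for the Dirichlet problem with smooth data on a ball [11, Section 8.11].

Second, by the Sobolev inequality, the norm of $e^{-s\Delta_{\mathcal M}}:L^2\to L^\infty$ grows at most like a power of $1/s$ as $s\to0$ [7, Section 2.4].

Consequently $R=(1+\Delta_{\mathcal M})^{-1}$ is bounded from $L^\infty$ to $C^1$, and some power $R^m$ is bounded from $L^2$ to $C^1$.

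**Lemma 8.1.** *The space $\mathcal D$ is contained in $C^1(\mathcal M)$ and contains all eigenfunctions. The gradients of the eigenfunctions span $T_p\mathcal M$ at every $p$.*

**Proof.** The first assertion follows from the facts above, which also show that $\mathcal D=R\,C(\mathcal M)$.

In the chart at $p$, solve $\operatorname{div}(A(\rho z)\nabla F_i)=0$ in the unit ball with boundary values $z_i$. Since $\|A(\rho\,\cdot)-I\|_{C^\alpha}=O(\rho^\alpha)$, the Schauder estimate gives $\|F_i-z_i\|_{C^1}=O(\rho^\alpha)$. For small $\rho$ we obtain a $C^1$ chart $F$ near $p$ with harmonic components.

If $\chi$ is smooth and compactly supported in the image of this chart, then
$$\Delta_{\mathcal M}(\chi\circ F)=-\sum_{i,j}(\partial_i\partial_j\chi)(F)\,\langle\nabla F_i,\nabla F_j\rangle ,$$
so $\chi\circ F\in\mathcal D$. It follows that gradients of elements of $\mathcal D$ span $T_p\mathcal M$. By a partition of unity, it also follows that $\mathcal D$ is dense in $C(\mathcal M)$.

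Thus $R$, and hence $R^m$, has dense range on $C(\mathcal M)$. Let $V$ be the span of the eigenfunctions. It is dense in $L^2$ and satisfies $R^mV=V$, so it is dense in $C(\mathcal M)$. Then $V=RV$ is dense in $\mathcal D$ for the $C^1$ norm, which proves the lemma. □

### 8.2. Sampling error

The following estimate is standard (compare [12]) and does not involve curvature.

**Lemma 8.2.** *Let $f\in C^1(\mathcal M)$, let the sampling density be bounded, and let $t_n$ be as in Theorem 3.1. Then almost surely*
$$\|\mathbf L_n^{t_n}f-\mathbb E\,\mathbf L_n^{t_n}f\|_\infty=O\Bigg(\sqrt{\frac{\log n}{n\,t_n^{k/2+1}}}\Bigg)=o(1).$$
*Moreover, $\sup_{t_{n+1}\le t\le t_n}\|\mathbf L^tf-\mathbf L^{t_n}f\|_\infty\to0$.*

**Proof.** Write $t=t_n$. The summands $t^{-1}G_t(p-x_i)(f(p)-f(x_i))$ are bounded by $Ct^{-(k+1)/2}$ and have second moment at most $Ct^{-k/2-1}$. For $0<\varepsilon\le1$, Bernstein's inequality gives
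$$\mathbb P\big[\,|\mathbf L^t_nf(p)-\mathbb E\,\mathbf L^t_nf(p)|>\varepsilon\,\big]\le2\exp\big(-c\,n\,t^{k/2+1}\varepsilon^2\big).$$
The summands are Lipschitz in $p$, with constant at most $Ct^{-(k+3)/2}\le Cn^2$. Take a union bound over an $n^{-3}$-net of $O(n^{3k})$ points, with $\varepsilon$ a large multiple of the stated rate. The Borel–Cantelli lemma gives the first assertion.

For the second, the bound $|\partial_t(G_t/t)|\le Ct^{-2}G_{2t}$ implies $\|\partial_t\mathbf L^tf\|_\infty\le Ct^{-3/2}$. Since $t_n-t_{n+1}=O(t_n/n)$, the supremum is $O(n^{\gamma/2-1})$. □

## References

[1] F. Baudoin, J. Junné, D. Tewodrose, Asymptotic mean value Laplacian on equiregular sub-Riemannian manifolds, arXiv:2609.02710, 2026.

[2] M. Belkin, P. Niyogi, Towards a theoretical foundation for Laplacian-based manifold methods, J. Comput. System Sci. 74 (2008) 1289–1308.

[3] M. Belkin, Q. Que, Y. Wang, X. Zhou, Toward understanding complex spaces: Graph Laplacians on manifolds with singularities and boundaries, in: COLT 2012.

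[4] R.R. Coifman, S. Lafon, Diffusion maps, Appl. Comput. Harmon. Anal. 21 (2006) 5–30.

[5] S. Conti, C. De Lellis, L. Székelyhidi Jr., h-principle and rigidity for $C^{1,\alpha}$ isometric embeddings, in: Nonlinear Partial Differential Equations, Abel Symp., vol. 7, Springer, 2012.

[6] G. David, C. Kenig, T. Toro, Asymptotically optimally doubling measures and Reifenberg flat sets with vanishing constant, Comm. Pure Appl. Math. 54 (2001) 385–449.

[7] E.B. Davies, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.

[8] C. De Lellis, D. Inauen, $C^{1,\alpha}$ isometric embeddings of polar caps, Adv. Math. 363 (2020).

[9] V. Divol, Spectral stability of empirical metric-measure Laplacians, arXiv:2608.23150, 2026.

[10] N. García Trillos, M. Gerlach, M. Hein, D. Slepčev, Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator, Found. Comput. Math. 20 (2020) 827–887.

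[11] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, second ed., Springer, 1983.

[12] E. Giné, V. Koltchinskii, Empirical graph Laplacian approximation of Laplace–Beltrami operators: Large sample results, in: High Dimensional Probability, IMS Lecture Notes Monogr. Ser., vol. 51, 2006.

[13] M. Hein, J.-Y. Audibert, U. von Luxburg, Graph Laplacians and their convergence on random neighborhood graphs, J. Mach. Learn. Res. 8 (2007).

[14] J. Král, Some extension results concerning harmonic functions, J. London Math. Soc. 28 (1983) 62–70.

[15] S. Pal, D. Tewodrose, Manifolds with kinks and the asymptotic behavior of the graph Laplacian operator with Gaussian kernel, arXiv:2507.07751, 2025.

[16] L. Simon, Lectures on Geometric Measure Theory, Australian National University, 1983.

[17] L. Simon, Schauder estimates by scaling, Calc. Var. Partial Differential Equations 5 (1997) 391–407.

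[18] A. Singer, From graph to manifold Laplacian: The convergence rate, Appl. Comput. Harmon. Anal. 21 (2006).

[19] L. Xu, A. Singer, Manifold learning in metric spaces, arXiv:2503.16187, 2025.
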